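# Why Overlap Predicts Forgetting Throughout Fine-Tuning and When It Stops

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuning on new facts can erase stored ones. Kaplan et al. (2026) explain this with an associative memory in which the logits of a stored fact receive a bias and a fluctuation, whose variance is controlled by key overlap. Their proposition is first order in the learning rate, freezes the model's predictions, and yields a forgetting law only heuristically. We prove the decomposition for the exact cross-entropy trajectory of gradient descent or SGD, over multiple epochs, with correlated keys and repeated answers, under one explicit smallness condition. For random keys in dimension $d$, the condition allows $o(d^2/\log^3 d)$ new facts to be trained until all are recalled. We then prove a two-sided Gaussian forgetting law. For incoherent keys, each new fact contributes according to its overlap and its initial surprisal, which gives a sharp forgetting threshold. Two counterexamples show that the scale of our condition is right up to logarithms, and that the hypotheses of the first-order proposition do not suffice for longer runs.

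## 1 Introduction

Language models that acquire new facts through supervised fine-tuning (SFT) begin to miss questions they used to answer (Gekhman et al., 2024). Kaplan et al. (2026) trace this to overlap between the representations, or *keys*, of new and stored subjects. Let $S$ be the sum of squared overlaps between a held-out key and the $M$ new keys. Their Proposition 1 splits the change in each held-out logit into a bias and a fluctuation $\xi_y$, and shows that

$$\operatorname{Var}\xi_y\le(2C_R+3)\,\eta^2S/d. \tag{1}$$

Here $\eta$ is the learning rate, and the randomness is in the $d$-dimensional unembeddings. The proposition assumes that (a) the held-out answer is not injected, (b) the injected answers are distinct, and (R) no answer has total prior probability above $C_R$ over any $M-1$ new subjects.

Bound (1) evaluates every gradient at the initial model and treats the predictions as independent of the unembeddings. Learning a fact, however, changes its prediction completely. It also creates feedback, since interference changes predictions and predictions change later updates. We ask whether the account survives this feedback.

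This work makes three contributions. (1) It proves the decomposition, with a two-sided variance formula, for the exact training run (§3). The first-order proposition is its small-step limit. (2) It proves a forgetting law with an explicit link function and derives a sharp threshold after the new facts have been learned (§4). (3) It exhibits two ways in which the first-order account fails (§5).

## 2 Fine-Tuning Feeds Interference Back into Training

### 2.1 Preliminary: The Associative Memory

There are $V\ge2$ answers. Their unembeddings $u_y$ are independent and uniform on the unit sphere of $\mathbb R^d$, $d\ge3$. Let $U$ have rows $u_y^\top$, and let $\Gamma=UU^\top$. All other inputs are deterministic.

The new keys $k_1,\dots,k_M$ and the held-out key $k_h$ are unit vectors of any common dimension. Write $G_{ij}=\langle k_i,k_j\rangle$ for the Gram matrix of the new keys, and $\rho_j=\langle k_j,k_h\rangle$. Subject $j\in\{1,\dots,M,h\}$ has logits $o_j+UWk_j$, where $o_j\in\mathbb R^V$ is a fixed offset.

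Training starts at $W_0=U^\top X_0$ for a fixed matrix $X_0$. This includes the Hebbian store, where row $y$ of $X_0$ sums the keys stored with answer $y$. Taking $X_0=0$ and placing the base logits in the offsets gives the convention behind (1).

New fact $j$ has a target distribution $\pi_j$, usually the point mass on an answer $a_j$. For $0\le t<T$, SFT performs

$$W_{t+1}=W_t+\sum_j\eta_{tj}\,U^\top(\pi_j-p_{tj})k_j^\top,\qquad p_{tj}=\operatorname{softmax}(o_j+UW_tk_j).$$

The weights $\eta_{tj}\ge0$ encode the batches and learning rates. We assume that $K_t=\sum_j\eta_{tj}k_jk_j^\top$ has operator norm at most $1$. For single-example SGD this says $\eta\le1$. Let $\tau=\max_j\sum_t\eta_{tj}>0$, which is typically the learning rate times the number of epochs.

We have $W_t=U^\top X_t$, where

$$X_{t+1}=X_t+\sum_j\eta_{tj}(\pi_j-p_{tj})k_j^\top,\qquad p_{tj}=\operatorname{softmax}(o_j+X_tk_j+z_{tj}), \tag{2}$$

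and $z_{tj}=(\Gamma-I)X_tk_j$ is the *cross-talk* between answers. The held-out logits change by exactly

$$\delta=b+\xi,\qquad b=(X_T-X_0)k_h,\qquad \xi=(\Gamma-I)b.$$

We call $b$ the bias and $\xi$ the fluctuation. The difficulty is that $b$ depends on $\Gamma$ through the whole run.

### 2.2 Quantities That Control the Feedback

**Overlap.** Let $S=\sum_j\rho_j^2$, $\rho_{\max}=\max_j|\rho_j|$, and $S_*=\max_j\sum_iG_{ij}^2$. Both $S$ and $S_*$ are at most $\|G\|$.

**Load.** A *$\nu$-run* is a solution of (2) with arbitrary vectors $z_{tj}$ satisfying $\|z_{tj}\|_\infty\le\nu$. The load is

$$\Lambda=\sup_{1\text{-runs}}\ \max_y\sum_{t,j}\eta_{tj}(\pi_{jy}+p_{tjy}).$$

It does not involve $U$ or $d$, and $2\tau/V\le\Lambda\le2\tau M$. Proposition 1 gives much better bounds from the initial predictions.

**Schedule.** For an interval $B$ of steps, let $K_B=\sum_{t\in B}K_t$. Minimizing over partitions of the run into intervals, set

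$$R=\min\Big[\sum_B\|K_B\|+\max_B\big(\lceil\log_2|B|\rceil\,\|K_B\|\big)^2\Big].$$

Always $R\le\tau M$. Full-batch descent has $R\le\tau\|G\|$, and shuffled SGD satisfies a similar bound (Appendix A.6).

**Initial store.** Let $w^2=\|X_0\|^2+\tau\max_y\sum_j(X_0k_j)_y^2$, which vanishes when $X_0=0$.

Fix $N\ge VMTd$ such that $L=\log N$ satisfies $2\le L\le d$. Our small parameter is

$$\varepsilon=\theta\sqrt{R+\tau\Lambda S_*+(1+1/\Lambda)w^2},\qquad\text{where }\theta=\sqrt{L/d}.$$

## 3 The Decomposition Holds Along the Whole Run

**Theorem 1 (Bias and fluctuation of the exact trajectory).** *There are absolute constants $c,C>0$, with $Cc\le1$, such that the following holds if $\varepsilon\le c$. There is a deterministic vector $\mu$, equal to the bias of some $C\varepsilon$-run, with*

$$\|\mu\|^2\le2\tau\Lambda S,\qquad\|\mu\|_\infty\le\Lambda\rho_{\max}.$$

*With probability at least $1-N^{-10}$, we have $\|z_{tj}\|_\infty\le C\varepsilon$ for all $t\le T$ and $j\le M$, and*

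$$\|b-\mu\|_\infty\le C\varepsilon\Lambda\rho_{\max},\qquad\|\xi-(\Gamma-I)\mu\|_\infty\le C\varepsilon\theta\sqrt{\tau\Lambda S}. \tag{3}$$

*Moreover, for every answer $y$,*

$$\left|\sqrt{\operatorname{Var}\xi_y}-\sqrt{\frac{\|\mu\|^2-\mu_y^2}{d}}\right|\le C\big(\varepsilon\sqrt L+N^{-4}\big)\sqrt{\frac{\tau\Lambda S}{d}}. \tag{4}$$

Conditions (a), (b) and (R) are not assumed. To compare with (1), let $q_j=\operatorname{softmax}(o_j+X_0k_j)$ and $\ell=\max_y\sum_j(\pi_{jy}+q_{jy})$. Under (b) and (R), $\ell\le C_R+2$.

**Short runs.** If $\tau\ell\le e^{-4}$, then $\Lambda\le e^4\tau\ell$ and $\mu$ is close to the first-order bias (Proposition 1(a)). With $X_0=0$, one step per fact and $\eta\to0$, we recover the bias and variance of Kaplan et al.

**Long runs.** Suppose every initial probability is at least $1/(\kappa V)$. Then $\Lambda=O(\kappa\tau\ell+(\kappa\tau\ell)^2)$ for all keys and all $\tau$ (Proposition 1(b)). For bounded $\kappa$ and $\ell$, and $\varepsilon\sqrt L\le c$, this gives

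$$\operatorname{Var}\xi_y=O\big((1+\tau)\,\tau^2S/d\big).$$

For full-batch descent or shuffled SGD with $X_0=0$ and polylogarithmic $\tau$, the hypothesis only requires $\|G\|\le d/\operatorname{polylog}N$. A direct Taylor estimate would be governed by $\tau\|G\|$, without the factor $1/d$.

> **Insight 1: Feedback Changes the Bias, and the Bias Sets the Noise.** The fluctuation behaves as if the entire run had written one deterministic vector $\mu$.

## 4 Forgetting Follows a Gaussian Law

### 4.1 The Forgetting Probability

Call the held-out fact *forgotten* if another answer has a larger final logit than its stored answer $a_h$. Let $v=X_0k_h+\mu$, assume $v\ne0$, and put

$$\sigma=\|v\|/\sqrt d,\qquad m_y=(o_h+v)_{a_h}-(o_h+v)_y.$$

With $\Phi$ the standard normal distribution function and $g\sim\mathcal N(0,1)$, define

$$\Psi(x)=1-\mathbb E_g\prod_{y\ne a_h}\Phi\Big(g+\frac{m_y+x}{\sigma}\Big).$$

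**Theorem 2 (Forgetting law).** *Suppose $\varepsilon\le c$, and let*

$$\Delta=C\big(\varepsilon\theta\sqrt{\tau\Lambda S}+\varepsilon\Lambda\rho_{\max}+\theta\|v\|_\infty+\theta^2\|v\|\big).$$

*The run can be coupled with independent standard normals $g_1,\dots,g_V$ so that, with probability at least $1-N^{-9}$, every final held-out logit is within $\Delta/2$ of $(o_h+v)_y+\sigma g_y$. Consequently,*

$$\Psi(\Delta)-N^{-9}\le\Pr[\text{forget}]\le\Psi(-\Delta)+N^{-9}.$$

### 4.2 Surprisal Replaces the Learning Rate

Let $I_j=\log(1/q_{j,a_j})$ be the initial surprisal of new fact $j$. For incoherent keys and diffuse priors, Proposition 1(c) shows, with an explicit error, that

$$\mu_y\approx\sum_{j:\,a_j=y}\min(\tau,I_j)\,\rho_j.$$

For distinct answers and $X_0=0$, the leading variance is therefore $d^{-1}\sum_j\min(\tau,I_j)^2\rho_j^2$. Known facts contribute little, and an unknown fact essentially stops contributing once it is learned. This yields an exact threshold constant.

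**Corollary 1 (Sharp threshold).** *Consider a sequence of instances with $V\to\infty$, $L=O(\log V)$ and $\varepsilon\to0$. Assume that:*

- *$X_0=0$, the new facts have uniform priors and distinct answers, and $a_h$ initially leads every other answer by exactly $m$;*
- *every new fact has total step size $\tau$, with $\log V\le\tau=O(\log V)$;*
- *$V\ge e^6\tau M$, $\ \tau\max_{i\ne j}|G_{ij}|\le1$, and $\rho_{\max}^2=o(S\log V/d)$.*

*Then all new facts are recalled with probability tending to one. Let*

$$m^*=\sqrt{2S\log^3V/d}.$$

*The forgetting probability tends to $0$ if $\liminf m/m^*>1$, and to $1$ if $\limsup m/m^*<1$.*

For example, take independent uniform keys in $\mathbb R^d$, with $V=d^3$ and $d\ll M\ll d^2/\log^3d$. Then $m^*\sim\sqrt{2M\log^3V}/d$.

The transition can also occur at a constant margin. Take $V=d^2$ and $M=d-1$ keys that have overlap $\sqrt{\alpha/\log^3V}$ with $k_h$ and are otherwise orthogonal. A fact of fixed margin $m$ is then kept if $\alpha<m^2/2$ and lost if $\alpha>m^2/2$. Appendix A.6 checks both examples.

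> **Insight 2: Forgetting Tracks Surprisal-Weighted Overlap.** Once incoherent new facts are learned, their interference is set by how surprising they were.

## 5 Where the First-Order Account Fails

**Large overlap is screened.** Proposition 2(a) takes all keys equal, so that $S=\|G\|=M$. For $M\ge Cd$, the mean squared logit change stays $O(d/M)$ at all times, while $\|b\|^2/d\ge\tau^2M/(16d)$. The bias therefore stops predicting the noise when $\tau\|G\|\gg d$. For small $\tau$ this example has $\varepsilon^2=O(L\tau\|G\|/d)$. Thus the scale of the condition in Theorem 1 is optimal up to logarithms.

**Diffuse priors need not stay diffuse.** In Proposition 2(b), conditions (a), (b) and (R) hold with $C_R\le2$, and the new keys are orthonormal. Training nevertheless moves all predictions toward one wrong answer. At $\tau\asymp\log M$, the variance exceeds $\tau^2S/d$ by a factor of order $M$. So (1) cannot be extended by simply replacing $\eta$ with $\tau$.

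> **Insight 3: The Overlap Law Has Limits.** It can overestimate interference when overlap is large, and underestimate it when training concentrates the predictions.

## 6 Related Work

**Forgetting of facts.** The model, the decomposition and the idea of a Gaussian forgetting law are due to Kaplan et al. (2026), who also remark that repeated answers enlarge their constant. Palit et al. (2026) study reversible forgetting caused by shared key structure and normalization. Sun et al. (2025) find empirically that a token's probability before learning predicts its later spillover, consistent with §4.2.

**Bounds on forgetting.** Doan et al. (2021) and Evron et al. (2022) analyze kernel and linear regression. Su and Zhang (2026) bound per-fact forgetting for a linear surrogate of fine-tuning and leave the remainder unquantified. We control the nonlinear run in a simpler model and bound forgetting from both sides.

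**Associative memories.** Nichani et al. (2025) use these memories to model factual recall. Cabannes et al. (2024) and Kim et al. (2026) study their training. Giorlandino et al. (2026) and Barnfield et al. (2026) determine the storage capacity for Gaussian embeddings, which is of order $d^2/\log d$. Our question concerns a held-out fact under a prescribed key geometry.

**Techniques.** Lemma 1 is an energy estimate in the spirit of Hassibi et al. (1996) and Hardt et al. (2016). Induction with resampled trajectories follows the leave-one-out method (Ma et al., 2020). The logarithmic bound for triangular truncation is classical (Kwapień and Pełczyński, 1970). Our main step is to prove that the bias is Lipschitz *in $\ell_1$*, and to combine this with rotational symmetry.

## 7 Conclusion

We proved that the overlap account describes the exact fine-tuning trajectory, and turned its forgetting law into a theorem with a sharp threshold. We retain the fixed key map and random unembeddings of Kaplan et al. Their largest experiments, with a million strongly overlapping keys and few answers, lie outside our condition. We also do not locate the noise-driven transition for margins of order $\log V$. Both questions call for a general theory of screening.

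## Appendix A. Derivations for the Exact Trajectory

**Notation.** Unmarked norms are Euclidean or operator norms. The absolute constants $c,C$ may change between lines. An event is *negligible* if its probability is at most $N^{-P}$, where the fixed exponent $P$ can be made as large as needed by enlarging $C$. Union bounds over polynomially many events in $N$ preserve this property.

We use concentration on a product of spheres (Ledoux, 2001, Chapter 5). If $f(U)$ is $\lambda$-Lipschitz in Frobenius norm, then

$$\Pr(|f-\mathbb Ef|\ge x)\le2e^{-cdx^2/\lambda^2},\qquad\text{and hence}\qquad\big(\mathbb E|f-\mathbb Ef|^L\big)^{1/L}\le C\lambda\theta. \tag{5}$$

A real Lipschitz function on a subset extends to the whole space with the same constant.

For $x$ independent of $u_y$ and $v$ independent of $U$, (5) gives, outside a negligible event,

$$|u_y^\top x|\le C\theta\|x\|,\qquad\|U^\top v\|\le C\|v\|,\qquad\|(\Gamma-I)v\|_\infty\le C\theta\|v\|. \tag{6}$$

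The second bound uses $\mathbb E_U\|U^\top v\|^2=\|v\|^2$. The third applies the first two to $x=\sum_{a\ne y}v_au_a$.

For a key $k$, write $S(k)=\sum_j\langle k_j,k\rangle^2$. In a $1$-run, the matrix with entries $\sum_{r<t}\eta_{rj}(\pi_{jy}-p_{rjy})$ has absolute row sums at most $\Lambda$ and absolute column sums at most $2\tau$. By Schur's test its squared norm is at most their product, so

$$\|(X_t-X_0)k\|^2\le2\tau\Lambda S(k),\qquad\|(X_t-X_0)k_h\|_\infty\le\Lambda\rho_{\max}. \tag{7}$$

Finally, $\|AB\|_F\le\|A\|_F\|B\|$ gives, for any vectors $\phi_i$ and nonnegative weights,

$$\Big\|\sum_i\eta_i\phi_ik_i^\top\Big\|_F^2\le\Big\|\sum_i\eta_ik_ik_i^\top\Big\|\sum_i\eta_i\|\phi_i\|^2. \tag{8}$$

### A.1 Stability of the predictions

Let $p,p'$ be the softmaxes of $s,s'$, and put $\bar p=(p+p')/2$. Their symmetrized KL divergence is

$$J(p,p')=\sum_y(p'_y-p_y)\log(p'_y/p_y)=\langle p'-p,s'-s\rangle.$$

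The logarithmic mean is at most the arithmetic mean, so $J\ge\sum_y(p'_y-p_y)^2/\bar p_y$. By Cauchy–Schwarz, for any vector $E$,

$$\Big(\sum_y|p'_y-p_y||E_y|\Big)^2\le J(p,p')\sum_y\bar p_yE_y^2,\qquad\|p'-p\|_1^2\le J(p,p'). \tag{9}$$

**Lemma 1 (Energy inequality).** *Run SFT with two unembedding matrices $U,U'$, using primes for the second run. Fix $t\le T$ and any matrices $F_0,\dots,F_t$ of the shape of $W$. Define*

$$E_{rj}=(\Gamma'-\Gamma)X_rk_j-U'F_rk_j,$$

$$\mathcal J=\sum_{r<t,\,j}\eta_{rj}J(p_{rj},p'_{rj}),\qquad\mathcal Q=\sum_{r<t,\,j}\eta_{rj}\sum_y\bar p_{rjy}E_{rjy}^2.$$

*Then*

$$\sqrt{\mathcal J}\le\sqrt2\Big(\|F_0\|_F+\sum_{r<t}\|F_{r+1}-F_r\|_F\Big)+2\sqrt{\mathcal Q}.$$

*Proof.* Let $J_r,Q_r$ be the contributions of step $r$ to $\mathcal J,\mathcal Q$. Put

$$D_r=U'^\top(X'_r-X_r)+F_r,\qquad Y_r=\sum_j\eta_{rj}U'^\top(p'_{rj}-p_{rj})k_j^\top.$$

Then $D_0=F_0$ and $D_{r+1}=D_r-Y_r+F_{r+1}-F_r$.

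The logits of the two runs differ by $U'D_rk_j+E_{rj}$. Hence (9) gives $\langle D_r,Y_r\rangle\ge J_r-\sqrt{J_rQ_r}$. Since $\|U'^\top x\|\le\|x\|_1$ and $\|K_r\|\le1$, (8) and (9) give $\|Y_r\|_F^2\le J_r$. Therefore

$$\|D_r-Y_r\|_F^2\le\|D_r\|_F^2-J_r+2\sqrt{J_rQ_r}\le\|D_r\|_F^2-\tfrac12J_r+2Q_r.$$

By the triangle inequality, the quantity

$$\Big(\|D_r\|_F^2+\tfrac12\sum_{i<r}J_i+2\sum_{r\le i<t}Q_i\Big)^{1/2}$$

grows by at most $\|F_{r+1}-F_r\|_F$ at step $r$. Compare its values at $r=0$ and $r=t$. ∎

### A.2 Decoupling the bias from the unembeddings

**Lemma 2 (Decoupling).** *Let a closed set $\mathcal G$ and a map $b:\mathcal G\to\mathbb R^V$ be invariant under $U\mapsto UO$ for all orthogonal $O$. Suppose $\|b(U)-b(U')\|_1\le\lambda\|U-U'\|_F$ on $\mathcal G$. Let $U^\circ$ be an independent copy of $U$. Outside a negligible event, $U,U^\circ\in\mathcal G$ implies*

$$\|b(U)-b(U^\circ)\|+\|U^\top(b(U)-b(U^\circ))\|\le C\lambda\theta.$$

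*Proof.* **The first term.** For each sign vector $s\in\{\pm1\}^V$, the function $\langle s,b\rangle$ is $\lambda$-Lipschitz on $\mathcal G$. Extending it and applying (5) gives

$$\mathbb E\big[\mathbf 1_{U,U^\circ\in\mathcal G}\,|\langle s,b(U)-b(U^\circ)\rangle|^L\big]\le(C\lambda\theta)^L.$$

Average over uniform $s$. Since $L\ge2$, we have $\|x\|^L\le\mathbb E_s|\langle s,x\rangle|^L$. Markov's inequality now bounds the first term by $C_1\lambda\theta$ outside a negligible event.

**One coordinate of the second term.** Condition on $U^\circ\in\mathcal G$, and write $\mu=b(U^\circ)$. Define

$$\mathcal G'=\{U\in\mathcal G:\|b(U)-\mu\|\le C_1\lambda\theta\},\qquad Z=\mathbf 1_{\mathcal G'}\,U^\top(b(U)-\mu).$$

Let $\mathcal H=\mathcal G'\cap\{\|Ue_1\|_\infty\le C\theta\}$. By (6), $\mathcal G'\setminus\mathcal H$ is negligible. For $U,U'\in\mathcal H$,

$$\begin{aligned}|Z_1(U)-Z_1(U')|&\le\|U-U'\|_F\|b(U)-\mu\|+\|U'e_1\|_\infty\|b(U)-b(U')\|_1\\&\le C\lambda\theta\|U-U'\|_F.\end{aligned}$$

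The set $\mathcal H$ is symmetric under $U\mapsto-U$, and $Z_1$ is odd. If $f$ is a Lipschitz extension of $Z_1$ from $\mathcal H$, then so is $(f(U)-f(-U))/2$, which has mean zero. By (5), $|Z_1|\le C_2\lambda\theta^2$ outside a negligible event.

**From one coordinate to the norm.** The law of $Z$ is rotation invariant. It is thus the law of $\|Z\|\,g/\|g\|$, with $g$ an independent standard Gaussian vector in $\mathbb R^d$.

The event $\{g_1^2\ge L,\ \sum_{i\ge2}g_i^2\le2d\}$ has probability at least $e^{-2L}=N^{-2}$. Since $L\le d$, it implies $|g_1|/\|g\|\ge\theta/2$. Hence

$$\Pr(\|Z\|>2C_2\lambda\theta)\le N^2\Pr(|Z_1|>C_2\lambda\theta^2),$$

which is negligible. ∎

### A.3 Proof of Theorem 1

**The induction hypothesis.** Put $\zeta=w+\sqrt{2\tau\Lambda S_*}$, so that $\theta\zeta\le C\varepsilon$. Let $A\ge1$ be a constant chosen below. Until then, no constant $C$ depends on $A$. We choose $c$ last, small enough that $A\theta\zeta\le1$.

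For $0\le t\le T+1$, let $\mathcal G_t$ be the set of $U$ such that $|\Gamma_{ya}|\le C_0\theta$ for all $y\ne a$, and

$$\|W_rk_j\|\le A\zeta,\qquad\|z_{rj}\|_\infty\le A\theta\zeta\qquad(r<t,\ j\le M).$$

The constant $C_0$ is chosen so that the complement of $\mathcal G_0$ is negligible. The matrices $X_r$ and the closed sets $\mathcal G_t$ depend on $U$ only through $\Gamma$. On $\mathcal G_t$, the first $t$ steps begin a $1$-run, so their load is at most $\Lambda$.

Fix $t\le T$ and $k\in\{k_1,\dots,k_M,k_h\}$. Let $U^\circ$ be an independent copy of $U$, and write

$$b(U)=(X_t-X_0)k,\qquad\mu=b(U^\circ),\qquad\beta=\sqrt{\tau\Lambda S(k)}.$$

For any two runs, (9) and Cauchy–Schwarz give

$$\|b(U)-b(U')\|_1\le\sqrt{\tau S(k)\,\mathcal J}. \tag{10}$$

**Step 1: Changing all unembeddings.** Let $U,U'\in\mathcal G_t$ and $H=U'-U$. Take a partition attaining $R$, and let $\bar r$ be the first step of the interval containing $r$. Apply Lemma 1 with $F_r=H^\top X_{\bar r}$ for $r<t$ and $F_t=F_{t-1}$. (For $t=0$ there is nothing to prove.) Since $\Gamma'-\Gamma=HU^\top+U'H^\top$,

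$$E_{rj}=HW_rk_j+U'H^\top(X_r-X_{\bar r})k_j. \tag{11}$$

Let $\phi_{rj}=H^\top(\pi_j-p_{rj})$, and let $H_y$ be row $y$ of $H$. Cauchy–Schwarz gives $\|\phi_{rj}\|^2\le2\sum_y(\pi_{jy}+p_{rjy})\|H_y\|^2$. Hence

$$\sum_{r<t,\,j}\eta_{rj}\|\phi_{rj}\|^2\le2\Lambda\|H\|_F^2.$$

We have $\|F_0\|_F\le w\|H\|_F$. Applying (8) on each completed interval, and Cauchy–Schwarz across intervals, gives

$$\sum_{r<t}\|F_{r+1}-F_r\|_F\le\sqrt{2\Lambda R}\,\|H\|_F.$$

The first term of (11) contributes at most $A\zeta\sqrt\Lambda\|H\|_F$ to $\sqrt{\mathcal Q}$.

For the second term, fix an interval $B$. The matrix with entries $\sqrt{\eta_{rj}\eta_{r'i}}\,G_{ij}$, indexed by $(r,j)$ and $(r',i)$ with $r,r'\in B$, has norm $\|K_B\|$. Its part with $r'<r$ has norm at most $\lceil\log_2|B|\rceil\|K_B\|\le\sqrt R$. To see this, split $B$ in half, bound the off-diagonal block by $\|K_B\|$, and recurse on the two diagonal blocks.

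This triangular part maps $(\sqrt{\eta_{r'i}}\,\phi_{r'i})$ to $(\sqrt{\eta_{rj}}\,H^\top(X_r-X_{\bar r})k_j)$, and the same holds after restriction to steps before $t$. Since $\|U'x\|_\infty\le\|x\|$, the second term of (11) contributes at most $\sqrt{2\Lambda R}\|H\|_F$ to $\sqrt{\mathcal Q}$. Altogether,

$$\sqrt{\mathcal J}\le C\big(w+A\zeta\sqrt\Lambda+\sqrt{\Lambda R}\big)\|H\|_F\le CA\sqrt\Lambda\,(\varepsilon/\theta)\|H\|_F. \tag{12}$$

By (10), Lemma 2 applies with $\lambda=CA\beta\varepsilon/\theta$. Outside a negligible event, $U,U^\circ\in\mathcal G_t$ therefore implies

$$\|b(U)-\mu\|+\|U^\top(b(U)-\mu)\|\le CA\varepsilon\beta. \tag{13}$$

**Step 2: Resampling one unembedding.** Fix $y$. Obtain $U'$ by replacing $u_y$ with an independent copy $u'_y$, and suppose $U,U',U^\circ\in\mathcal G_t$. Apply Lemma 1 with $F_r=0$. Writing $x=X_rk_j$, we have

$$|E_{rja}|\le2C_0\theta|x_y|\quad(a\ne y),\qquad E_{rjy}=u_y'^\top(W_rk_j-x_yu_y)-z_{rjy}.$$

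The vector $u'_y$ is independent of $U$. By (6), outside a negligible event, $|E_{rjy}|\le C\theta(A\zeta+|x_y|)$ for all $r,j$. Thus

$$\mathcal Q\le C\theta^2\Big(A^2\zeta^2\Lambda+\sum_{r<t,\,j}\eta_{rj}(X_rk_j)_y^2\Big).$$

Let $\omega_i=\sum_{r<t}\eta_{ri}(\pi_{iy}+p_{riy})$, so that $\sum_i\omega_i\le\Lambda$. For all $r<t$,

$$|(X_rk_j)_y|\le|(X_0k_j)_y|+\sum_i\omega_i|G_{ij}|.$$

By Minkowski's inequality, the sum in the bound on $\mathcal Q$ is at most $2w^2+2\tau\Lambda^2S_*$. Hence $\mathcal Q\le CA^2\Lambda\varepsilon^2$. Lemma 1 and (10) give

$$\|b(U)-b(U')\|_1\le CA\varepsilon\beta. \tag{14}$$

Now decompose

$$\big((\Gamma-I)(b(U)-\mu)\big)_y=u_y^\top\sum_{a\ne y}u_a\big(b_a(U')-\mu_a\big)+\sum_{a\ne y}\Gamma_{ya}\big(b_a(U)-b_a(U')\big).$$

The vector in the first sum is independent of $u_y$. Its norm is at most $CA\varepsilon\beta$, by (13) for the pair $(U',U^\circ)$. Apply (6) to the first term and (14) to the second. Outside a negligible event,

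$$\big|\big((\Gamma-I)(b(U)-\mu)\big)_y\big|\le CA\varepsilon\theta\beta. \tag{15}$$

**Step 3: Removing the condition on $U'$.** Let $\mathcal B$ be the event that $U,U^\circ\in\mathcal G_t$ and (15) fails. Let $\mathcal B'$ be the same event with $U'$ in place of $U$.

Given $U^\circ$ and $(u_a)_{a\ne y}$, these two events are independent and equally likely. Jensen's inequality gives $\Pr(\mathcal B)^2\le\Pr(\mathcal B\cap\mathcal B')$, which is negligible by Step 2. So, outside a negligible event, $U,U^\circ\in\mathcal G_t$ implies (15) for every $y$.

**Step 4: Closing the induction.** Take $k=k_j$, so that $\beta\le\zeta$, and write

$$X_tk_j=(X_0k_j+\mu)+(b(U)-\mu).$$

The first vector is independent of $U$. By (7), its norm is at most $\zeta$ when $U^\circ\in\mathcal G_t$. By (6), (13) and (15), outside a negligible event, $U,U^\circ\in\mathcal G_t$ implies

$$\|W_tk_j\|\le C(1+A\varepsilon)\zeta,\qquad\|z_{tj}\|_\infty\le C(1+A\varepsilon)\theta\zeta.$$

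Choose $A=2C$ and $c\le1/A$. Then

$$\Pr(\mathcal G_t\setminus\mathcal G_{t+1})\Pr(\mathcal G_t)\le N^{-P}.$$

Induction gives $\Pr(\mathcal G_t^c)\le(2t+1)N^{-P}\le1/2$ for all $t\le T+1$. In particular, the complement of $\mathcal G_{T+1}$ is negligible, which proves the bound on $z_{tj}$.

**Step 5: The held-out fact.** Take $t=T$ and $k=k_h$. Then (15) is the second bound in (3). For $U,U'\in\mathcal G_T$, (9) gives

$$|b_y(U)-b_y(U')|\le\rho_{\max}\sum_{r,j}\eta_{rj}|p_{rjy}-p'_{rjy}|\le\rho_{\max}\sqrt{\Lambda\mathcal J}.$$

By (12), $b_y$ is $C\Lambda\rho_{\max}\varepsilon/\theta$-Lipschitz on $\mathcal G_T$. Extend it and apply (5) to $U$ and $U^\circ$. This gives the first bound in (3).

By Fubini's theorem, we can fix $U^\circ\in\mathcal G_{T+1}$ for which the total conditional failure probability is at most $N^{-10}$. Then $\mu$ is deterministic, is the bias of a $C\varepsilon$-run, and satisfies (7).

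Finally, the variables $\Gamma_{ya}$, $a\ne y$, are centered and uncorrelated with variance $1/d$. So $((\Gamma-I)\mu)_y$ has variance $(\|\mu\|^2-\mu_y^2)/d$. On the failure event, its distance from $\xi_y$ is at most

$$\|b\|_1+\|\mu\|_1\le4\tau\sqrt{MS}\le4\sqrt N\sqrt{\tau\Lambda S/d},$$

where we used $\Lambda\ge2\tau/V$. Standard deviations differ by at most the root mean square distance, so (4) follows. ∎

### A.4 Proof of Theorem 2

By (3), it suffices to approximate $(\Gamma-I)v$ by $\sigma g$ with coordinate error $C(\theta\|v\|_\infty+\theta^2\|v\|)$. By scaling, assume $\|v\|=1$.

Take independent radii $\varrho_y>0$ with $d\varrho_y^2\sim\chi^2_d$, independent of $U$. Then $\tilde U=\operatorname{diag}(\varrho)U$ has independent $\mathcal N(0,1/d)$ entries. The vector $x=\tilde U^\top v$ is independent of $(I-vv^\top)\tilde U$. With a further independent standard normal $g_0$, the vector

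$$g=\sqrt d\,(I-vv^\top)\tilde Ux/\|x\|+g_0v$$

is therefore standard Gaussian in $\mathbb R^V$. Expanding $\tilde U\tilde U^\top v=\tilde Ux$ gives

$$\sum_{a\ne y}\varrho_y\varrho_a\Gamma_{ya}v_a=(\|x\|^2-\varrho_y^2)v_y+\frac{\|x\|}{\sqrt d}(g_y-g_0v_y).$$

Outside a negligible event, $\|x\|$ and all radii are $1+O(\theta)$, while $g_0$ and all $g_y$ are $O(\sqrt L)$. The right side is then $g_y/\sqrt d+O(\theta|v_y|+\theta^2)$.

Apply (6), conditionally on the radii, to the vector $((\varrho_y\varrho_a-1)v_a)_a$. It shows that the left side is $((\Gamma-I)v)_y+O(\theta^2)$. This proves the coupling.

Conditioning on $g_{a_h}$ shows that $\Psi(x)$ is the probability that $\sigma(g_y-g_{a_h})>m_y+x$ for some $y\ne a_h$. The two probability bounds follow. ∎

### A.5 Evaluating the load and the bias

**Proposition 1.** *Let $\mu$ be the bias of any $\nu$-run with $\nu\le1$.*

*(a) (Short runs.) If $\tau\ell\le e^{-4}$, then $\Lambda\le e^4\tau\ell$ and*

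$$\Big\|\mu-\sum_{t,j}\eta_{tj}\rho_j(\pi_j-q_j)\Big\|\le C(\tau\ell+\nu)\,\tau\sqrt{\ell S}.$$

*(b) (Any length, any keys.) If $q_{jy}\ge1/(\kappa V)$ for all $j,y$, then $\Lambda\le F+F^2$, where $F=e^3\kappa\tau\ell$.*

*(c) (Incoherent keys.) Suppose the targets are point masses, each answer is used at most $n$ times, and each fact has total step size $\tau$. Assume*

$$n\tau\max_{i\ne j}|G_{ij}|\le1,\qquad\tau\max_y\sum_{j:\,a_j\ne y}q_{jy}\le e^{-6}.$$

*Let $\hat\mu_y=\sum_{j:a_j=y}\min(\tau,I_j)\rho_j$. Then $\Lambda\le2n\tau+1$ and*

$$\|\mu-\hat\mu\|\le C\sqrt S\Big(\sqrt{\max_j\min(\tau,I_j)}+\sqrt n\log(2+\tau)\Big).$$

*Proof.* **(a)** Suppose the load before step $t$ is at most $1$. Each logit at step $t$ is then within $2$ of the corresponding entry of $o_j+X_0k_j$, so $p_{tj}\le e^4q_j$ entrywise. The load through step $t$ is thus at most $e^4\tau\ell\le1$, which completes the induction.

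The logit deviations are in fact at most $e^4\tau\ell+\nu$. Hence $|p_{tjy}-q_{jy}|\le C(\tau\ell+\nu)q_{jy}$, and Schur's test gives the second claim.

**(b)** Fix $y$, and let $x_t$ be row $y$ of $X_t-X_0$. The rows of $X_t-X_0$ sum to zero. Jensen's inequality therefore gives $\sum_aq_{ja}e^{((X_t-X_0)k_j)_a}\ge1/\kappa$, and so

$$p_{tjy}\le e^2\kappa\,q_{jy}\,e^{\langle x_t,k_j\rangle}.$$

Call $(t,j)$ *high* if $\langle x_t,k_j\rangle>1$. The target terms, together with the predictions at pairs that are not high, contribute at most $F$ to the load.

Let $\lambda_t=\sum_{j\text{ high}}\eta_{tj}p_{tjy}$ and $g_t=\sum_{j\text{ high}}\eta_{tj}p_{tjy}k_j$. Then $x_{t+1}=x_t-g_t+f_t$ with $\sum_t\|f_t\|\le F$. We have $\langle x_t,g_t\rangle\ge\lambda_t$, and $\|g_t\|^2\le\lambda_t$ by (8). Therefore $\|x_t-g_t\|^2\le\|x_t\|^2-\lambda_t$.

It follows that $(\|x_t\|^2+\sum_{r<t}\lambda_r)^{1/2}$ starts at zero and grows by at most $\|f_t\|$ per step. Hence $\sum_t\lambda_t\le F^2$.

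**(c)** Define

$$\gamma_{tj}=\sum_{r<t}\eta_{rj}(1-p_{rj,a_j})\in[0,\tau],\qquad\chi_t=\max_y\sum_{r<t}\sum_{j:\,a_j\ne y}\eta_{rj}p_{rjy}.$$

Suppose $\chi_t\le1$. The logits of fact $j$ are then within $3$ of $o_j+X_0k_j+\gamma_{tj}e_{a_j}$. Indeed, the other facts' target updates, the off-target updates and $z_{tj}$ each contribute at most $1$. Consequently,

$$p_{tjy}\le e^6q_{jy}\ \ (y\ne a_j),\qquad p_{tj,a_j}\le e^{6+\gamma_{tj}-I_j},\qquad1-p_{tj,a_j}\le e^{6+I_j-\gamma_{tj}}.$$

The first inequality gives $\chi_{t+1}\le1$ by induction, and hence $\Lambda\le2n\tau+1$.

Let $s=6+\log(2+\tau)$. Each step increases $\gamma_{tj}$ by at most $\eta_{tj}\le1$. Once it reaches $I_j+s$, the third inequality limits all further growth to $1$. Conversely, if $\gamma_{Tj}\le I_j-s$, the second inequality gives $\gamma_{Tj}\ge\tau-1$. Thus

$$|\gamma_{Tj}-\min(\tau,I_j)|\le s+2.$$

The target part of $\mu$ therefore differs from $\hat\mu$ by at most $(s+2)\sqrt{nS}$. The matrix of off-target updates has absolute row sums at most $1$ and absolute column sums $\gamma_{Tj}$. By Schur's test, it contributes at most $\sqrt{S\max_j\gamma_{Tj}}$. ∎

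### A.6 The sharp threshold

**Proof of Corollary 1.** Proposition 1(c) applies with $n=1$ and $I_j=\log V$. Its proof and Theorem 1 show that, with high probability, the final logits of fact $j$ are within $3$ of $\gamma_{Tj}e_{a_j}$, where $\gamma_{Tj}\sim\log V$ uniformly in $j$. So all new facts are recalled.

The same proposition gives $\sigma\sim\log V\sqrt{S/d}$, and hence $m^*\sim\sigma\sqrt{2\log V}$. Also $\|\mu\|_\infty\le\Lambda\rho_{\max}=o(m^*)$. Since $\tau\Lambda S_*\ge1$ eventually, $\theta\le\varepsilon\to0$. It follows that $\Delta=o(m^*)$ and that $m_y=m+o(m^*)$ uniformly in $y$.

Finally, $\max_{y\ne a_h}(g_y-g_{a_h})/\sqrt{2\log V}\to1$ in probability. Theorem 2 completes the proof. ∎

**Schedules.** Intervals of length one give $R\le\tau M$ in general, and $R\le\tau\|G\|$ for full-batch descent.

For single-example SGD with step $\eta\le1$, reshuffled each epoch, cut each epoch into intervals of length $n=\min(M,\lceil LM/\|G\|\rceil)$, the last possibly shorter. We use the matrix Chernoff bound without replacement (Tropp, 2011, Theorem 2.2). For a uniform sample of $n$ keys, it gives

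$$\Pr\Big(\Big\|\sum_{j\text{ sampled}}k_jk_j^\top\Big\|\ge x\Big)\le M\Big(\frac{en\|G\|}{Mx}\Big)^x\qquad(x\ge n\|G\|/M).$$

So, outside a negligible set of shuffles, every interval has $\|K_B\|\le C\eta L$. There are at most $1+\|G\|/L$ intervals per epoch. Therefore $R\le C\tau(\|G\|+L^4)$.

**The examples of §4.2.** Use either schedule, with polynomially many steps and $\tau$ as in the corollary.

For uniform keys with $M\gg d$, standard concentration (Vershynin, 2018, Chapters 3–4) gives $S\sim M/d$ and $\|G\|=O(M/d)$ with high probability. All overlaps between distinct keys are $O(\theta)$. Hence $\varepsilon^2=O(M\log^3d/d^2)\to0$, and the remaining hypotheses hold.

In the second example, put $\rho^2=\alpha/\log^3V$. Then $G_{ij}=\rho^2$ for $i\ne j$, so $S=M\rho^2$, $\|G\|\le1+M\rho^2$ and $S_*\le1+M\rho^4$. Thus $\varepsilon^2=O(1/\log d)$, the remaining hypotheses hold, and $m^*\to\sqrt{2\alpha}$.

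### A.7 Two counterexamples

**Proposition 2.** *Take $X_0=0$, distinct injected answers, and full-batch descent with a constant step.*

*(a) Let all keys equal $k_h$, with uniform priors, $V=2M$, $\eta\le1/M$ and $M\ge Cd$. With probability at least $0.9$, for every $T$,*

$$\|\delta\|^2/V\le Cd/M,\qquad\|b\|^2\ge\tau^2M/16.$$

*(b) Let $M\ge2$, $\eta\le1$ and $\tau=\eta T\ge2\log M+8$. There is an instance with orthonormal new keys and $S=1$, satisfying conditions (a), (b) and (R) of §1 with $C_R\le2$, such that*

$$\liminf_{d\to\infty}d\operatorname{Var}\xi_y\ge\tau^2M/16$$

*for all answers $y$ except possibly one.*

*Proof.* **(a)** Let $\hat u$ and $\check u$ be the mean unembeddings of the injected and the other answers. The vector $x_t=W_tk_h$ follows gradient descent with step $\eta M\le1$ on

$$f(x)=\log\Big(\frac1V\sum_ye^{u_y^\top x}\Big)-\hat u^\top x.$$

This function is convex and $1$-smooth, so $f(x_t)\le f(0)=0$.

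With probability at least $0.9$,

$$\|\hat u\|,\|\check u\|\le\frac C{\sqrt M},\qquad\|U\|^2\le\frac{CV}d,\qquad\frac1V\sum_y(u_y^\top x)_+\ge\frac{c\|x\|}{\sqrt d}\quad\text{for all }x.$$

The first bound is Markov's inequality. The second is the norm bound for independent subgaussian rows (Vershynin, 2018, Theorem 4.6.1). For the third, the mean is of order $\|x\|/\sqrt d$. Symmetrization and contraction bound the expected uniform deviation over unit $x$ by $4/\sqrt V$, which suffices because $V\ge Cd$.

Using $e^s\ge1+s+s_+^2/2$, on the sphere $\|x\|=Ad/\sqrt M$ we obtain

$$f(x)\ge\log\big(1+(cA^2-CA)d/M\big)-CAd/M.$$

This is positive if we first take $A$ large and then $M/d$ large. Convexity gives $\|x_t\|\le Ad/\sqrt M$ for all $t$. The bound on $\delta=Ux_T$ follows.

By Jensen's inequality and $f(x_t)\le0$, the non-injected answers have total probability at least $\frac12e^{(\check u-\hat u)^\top x_t}\ge\frac14$. The coordinates of $b$ on the $M$ injected answers thus sum to at least $\tau M/4$. Cauchy–Schwarz gives the bound on $b$.

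**(b)** Let $k_h=M^{-1/2}\sum_jk_j$. Use the distinct answers $a_h,a_1,\dots,a_M,y_1,\dots,y_M,y_*$. Give fact $j$ offset $0$ on $y_j$, offset $-\log M$ on $y_*$, and offset $-H$ elsewhere.

By orthonormality, logits move by at most $\tau+1$ in any $1$-run. For large $H$, condition (R) holds with $C_R\le2$, and the answers other than $y_j,y_*$ always have total probability at most $1/\tau$.

In a $1$-run, the logit gap between $y_*$ and $y_j$ for fact $j$, excluding $z_{tj}$, is

$$x_t=-\log M+\eta\sum_{r<t}(p_{rj,y_j}-p_{rj,y_*}).$$

It rises by at most $1$ per step, and it decreases whenever $x_t>2$. Thus $x_T\le3$. We also have $\eta\sum_t(p_{tj,y_j}+p_{tj,y_*})\ge\tau-1$. Subtracting gives

$$\eta\sum_tp_{tj,y_*}\ge\frac{\tau-\log M-4}{2}\ge\frac\tau4.$$

Every $1$-run therefore has bias of magnitude at least $\tau\sqrt M/4$ at $y_*$. As $d\to\infty$ with $N=VMTd$, we have $\varepsilon\sqrt L\to0$. Bound (4) now gives the claim for every $y\ne y_*$. ∎
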